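# An interior-point gradient method can fail on infinite-dimensional totally nonnegative least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merritt and Zhang proved that their interior-point gradient method, a line search along the Lee–Seung direction, solves every finite totally nonnegative least squares problem of full rank. We show that finiteness is essential. For every fixed fraction-to-the-boundary parameter, we construct a problem with countably many variables and a starting point from which the method never removes more than one percent of the initial error in the objective. The Lee–Seung iteration, started at the same point, has error $O(1/k)$. Finite versions with $O(K)$ variables retain 99 percent of a unit initial error for $K$ iterations, although their initial Kullback–Leibler distance from the solution is bounded independently of $K$.

## 1 Introduction

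We consider the nonnegative least squares problem

$$\min_{x\ge0}\ q(x)\equiv\frac12\|Ax-b\|^2,\qquad Ax=\sum_i x_ia_i, \tag{1}$$

where $b$ and the columns $a_i$ belong to an $L^2$ space. There may be finitely or countably many columns, and only vectors $x$ with $Ax\in L^2$ are admitted.

**Definition 1.** *Problem (1) is a totally nonnegative least squares (TNNLS) problem if $b>0$, each column is nonnegative and nonzero, and at every point some column is positive. It is finite if $A$ is a finite matrix.*

Put $c_i=\langle a_i,b\rangle$ and $\sigma_i(u)=\langle a_i,u\rangle/c_i$. At a point $x>0$ we call $\sigma_i=\sigma_i(Ax)$ the $i$-th *ratio*, and we define

$$p_i=x_i\Big(\frac1{\sigma_i}-1\Big),\qquad G=-\nabla q^Tp=\sum_i c_ix_i\frac{(\sigma_i-1)^2}{\sigma_i}.$$

The iteration $x\mapsto x+p$ is known as ISRA (Ref. 1) or as the Lee–Seung update (Ref. 2). Its speed is governed by the Kullback–Leibler distance to a solution $x^*$,

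$$D(x^*,x)=\sum_i c_i\Big(x_i^*\log\frac{x_i^*}{x_i}-x_i^*+x_i\Big).$$

We claim no novelty for the next proposition. Its first inequality is in (Ref. 3), and the use of $D$ follows Eggermont (Ref. 4).

**Proposition 1.** *At any $x>0$ we have $\|Ap\|^2\le G\le2q(x)$. If $x^*$ is a solution and $q^*=q(x^*)$, then the Lee–Seung iterates satisfy*

$$q(x^k)-q^*\le\frac{D(x^*,x^0)+2(q(x^0)-q^*)}{k+1}.$$

*Proof.* Integrating $(\sum|p_i|a_i)^2\le(Ax)\sum p_i^2a_i/x_i$ gives $\|Ap\|^2\le G$. From $c_i^2\le\langle a_i,Ax\rangle\langle a_i,b^2/Ax\rangle$ we get $\sum c_ix_i/\sigma_i\le\|b\|^2$, which is $G\le2q(x)$. A unit step therefore lowers $q$ by at least $G/2$. Since $\log\sigma\le\sigma-1$,

$$D(x^*,x)-D(x^*,x+p)\ge\nabla q^T(x-x^*)-G\ge q(x)-q^*-G.$$

Sum over the iterations and use the monotonicity of $q$. $\square$

Merritt and Zhang (Ref. 3) replaced the unit step by a safeguarded exact line search. They proved convergence for finite problems of full rank, and their experiments suggested little sensitivity to conditioning. Guarantees free of matrix constants are now known for another TNNLS algorithm (Ref. 5), and multiplicative updates are also used in function spaces (Ref. 6). One would thus expect the line search to preserve a bound like that of Proposition 1. We prove that it does not preserve even convergence of the objective to its minimum.

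We know of no earlier published negative result for this method. Among related methods, affine scaling can fail on a linear program with step fraction 0.999 (Ref. 7). Exact line search can produce nonconvergent iterates for smooth convex functions (Ref. 8). Multiplicative weights can be exponentially slow in potential games, because a tiny weight takes long to recover (Ref. 9). Our objective is a convex quadratic, the step fraction is arbitrary, and the failure concerns the objective values and lasts forever. We use the slow recovery of tiny weights, and we borrow from examples on products of projections (Refs. 10-11) the idea that many small moves can turn a vector with almost no loss of length.

Section 2 recalls the algorithm and states our two theorems. The infinite example is built in Section 3, and its finite versions in Section 4.

Superscripts count iterations. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_\infty$ for the supremum norm or the matrix norm that it induces.

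## 2 The Interior-Point Gradient Algorithm

We study the algorithm of (Ref. 3) with its parameters $\tau_k$ held at a constant value $\tau$. In terms of the ratios it reads as follows.

**IPG Algorithm:**

Let $x^0>0$ and $\tau\in(0,1)$ be given. For $k=0,1,\dots$

1. Evaluate $\sigma_i$, $p$ and $G$ at $x^k$.
2. Put $\hat\alpha_k=\sup\{\alpha:x^k+\alpha p\ge0\}$, $\ \alpha_k^*=G/\|Ap\|^2$ and $\alpha_k=\min(\tau\hat\alpha_k,\alpha_k^*)$.
3. Update
$$x_i^{k+1}=x_i^k\,(1-\alpha_k+\alpha_k/\sigma_i). \tag{2}$$

By Proposition 1, this makes sense for countably many columns. Rescaling a column, and its variable inversely, changes neither the ratios nor $q$ nor $D$. Hence the starting points below can be taken to be the vector of all ones, at the price of badly scaled columns.

**Theorem 1.** *Let $\tau,\theta\in(0,1)$. There is a TNNLS problem with countably many linearly independent columns and a unique solution $x^*$, and there is a point $x^0>0$ with $D(x^*,x^0)<\infty$, such that the IPG iterates satisfy*

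$$q(x^k)-q^*\ge(1-\theta)\,(q(x^0)-q^*)>0\qquad\text{for all }k.$$

*The step lengths are bounded, and $Ax^k$ has no weak limit.*

**Theorem 2.** *Let $\tau,\theta\in(0,1)$. There is a constant $C$ such that, for every $K\ge1$, some finite TNNLS problem of full column rank with at most $CK$ variables has a starting point $x^0>0$ with*

$$\|b\|\le C,\qquad D(x^*,x^0)\le C,\qquad q(x^0)-q^*=1,$$

*from which the IPG iterates satisfy $q(x^K)-q^*\ge1-\theta$.*

Thus the IPG Algorithm admits no error bound that tends to zero with $k$ and otherwise depends only on $\tau$, $\|b\|$, the initial error and $D(x^*,x^0)$. On the problems of Theorem 2, the Lee–Seung error is at most $(C+2)/(k+1)$.

## 3 Proof of Nonconvergence

We fix a large integer $L$, depending on $\tau$, and then a large integer $J$, depending on $\tau$, $\theta$ and $L$. Put

$$M=L^{15},\qquad \delta=2/(LM).$$

A sequence of steps is *admissible* if $\alpha_k\in[M,M+1]$ for even $k$ and $\alpha_k=1$ for odd $k$. A long step and the following unit step form a *cycle*. We first construct a main problem on which (2) fails with admissible steps. We then append small problems that force the IPG Algorithm to take such steps.

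The columns of the main problem come in groups, which take over from one another while the residual moves along a curve of almost constant norm. The difficulty is that a discarded group later acquires a negative average gradient, and so tends to return. We prevent this by making the gradients of its members oscillate, so that they shrink because $(1-z)(1+z)<1$.

Through Lemma 3, the constants $c>0$ and those in $O(\cdot)$ are absolute.

**The curve.** Let $h$ range over the scales $1,\frac12,\frac14,\dots$. Let $\chi_1$ equal $0$ on $[-L,1]$ and $1$ outside $[-L-1,2]$. For $h<1$, let $\chi_h$ equal $1$ on $[2,7]$ and $0$ outside $[1,8]$. In both cases interpolate linearly. With $\Lambda(r)=\max(0,\min(r,1-r))$, define

$$
\begin{aligned}
f_h^\pm(r)&=L^{-8}\Lambda(r)-L^{-7}\chi_h(r)^2\pm L^{-3}\chi_h(r)\sin(2\pi L^6r),\\
g^\pm(r)&=-L^{-7}\pm L^{-3}\sin(2\pi L^6r).
\end{aligned}
$$

Take a probability space partitioned into a set $\Omega_*$ of probability $1/2$ and sets $\Omega_h^\pm$ of probability proportional to $h^{3/2}$. Let it carry fair signs $\xi$ and $\xi_\nu$ $(\nu\in\mathbb Z)$, and uniform variables $U_j$ $(j\ge0)$, all independent of each other and of the partition. Define

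$$
Z(t)=\begin{cases}
L^{-3}(\xi_1\cos t+\xi_2\sin t)&\text{on }\Omega_*,\\
g^\pm(t)\,\xi+\sum_\nu(f_1^\pm-g^\pm)(t-\nu)\,\xi_\nu&\text{on }\Omega_1^\pm,\\
\sum_\nu f_h^\pm(t/h-\nu)\,\xi_\nu&\text{on }\Omega_h^\pm,\ h<1.
\end{cases}
$$

Each sum has $O(L)$ nonzero terms. The profiles have size $O(L^{-3})$ and Lipschitz constant $O(L^3)$. Hence $\|Z(t)\|_\infty=O(L^{-2})$, and

$$\|Z(t)-Z(s)\|^2\le O(L^7)\sum_hh^{3/2}\min\Big(1,\frac{|t-s|^2}{h^2}\Big)\le O(L^7)\min(|t-s|,1)^{3/2}.$$

For $t\ge L^4$ put

$$Y(t)=\frac{Z(t)+\omega(t)\,\xi\,1_{\Omega_*}}M,\qquad \omega(t)=\sqrt{2\big(L^{-2}+1/t-\|Z(t)\|^2\big)}.$$

Then

$$\mathbb E\,Y(t)=0,\qquad\|Y(t)\|_\infty\le\delta,\qquad M^2\|Y(t)\|^2=L^{-2}+1/t. \tag{3}$$

Since $\omega\ge1/L$, we have $|\omega(t)-\omega(s)|=O(L|1/t-1/s|+\|Z(t)-Z(s)\|)$. Therefore $v(s,t)=M^2\|Y(t)-Y(s)\|^2$ satisfies

$$L^{-6}(1-\cos(t-s))\le v(s,t)\le O(L^7)\min(|t-s|,1)^{3/2}. \tag{4}$$

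**The main problem.** For $j\ge J$ let $t_j=j^{1/7}$ and $Y_j=Y(t_j)$, so that $t_{j+1}-t_j\sim t_j^{-6}/7$. Let $Y_0=0$. In both cases put

$$\rho_j=(1+\|Y_j\|^2)^{-1},\qquad u_j=\rho_j(1+Y_j).$$

Group $j\ge J$ has one member $i=(j,h,\pm)$ for each sign and each scale $h\ge t_j^{-5}$. With $\nu=\lceil t_j/h\rceil+1$, the *cell* of this member is

$$E_i=\Omega_h^\pm\cap\{\xi_\nu=1\}\quad(h<1),\qquad E_i=\Omega_1^\pm\cap\{\xi=\xi_\nu=1\}\quad(h=1).$$

Group $0$ has two members, with cells $\Omega_1^\pm\cap\{\xi=1\}$. The function

$$\varphi_i(t)=M\,\mathbb E[Y(t)\mid E_i]$$

equals $f_h^\pm(t/h-\nu)$ in groups $j\ge J$, and $g^\pm(t)$ in group $0$.

The cells of group $j$ are disjoint and have total probability $\lambda_j\ge c$. Put $\mu_i=\mathbb P(E_i)/\lambda_j$. Use $U_j$ to divide the complement of these cells among the members in the proportions $\mu_i$. This enlarges the cells to a partition $\{F_i\}$ of the whole space, with $\mathbb P(F_i)=\mu_i$. The main problem has $b=1$ and the columns

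$$a_i=\rho_j\big[\mu_i(\delta+Y_j)+(1-\delta)1_{F_i}\big],\qquad i\text{ in group }j.$$

They are nonnegative, $c_i=\rho_j\mu_i$, and the columns of group $j$ add up to $u_j$. Each $\sigma_i(u)$ is an average of $u$.

**Lemma 1.** *These columns are linearly independent. The only solution of the main problem equals $1$ on group $0$ and $0$ elsewhere, and its residual is zero.*

*Proof.* Given $j\ge J$, take $h$ very small and $\nu$ with $t_j/h-\nu\in[2,7]$. Choose a sign for which $f_h^\pm(t_j/h-\nu)\ne0$. Then $\zeta=\xi_\nu1_{\Omega_h^\pm}$ is orthogonal to $1$ and to every $Y_{j'}$ except $Y_j$. It is also orthogonal to every $1_{F_i}$, since a group using the scale $h$ comes later than $j$ and uses a larger $\nu$. So $\langle\zeta,a_i\rangle$ has one strict sign on group $j$ and vanishes elsewhere.

If a finite combination of columns vanishes, its dependence on $U_j$ shows that the coefficients are constant on each group. Testing with the functions $\zeta$, and using $u_0=1$, shows that they are zero. The same tests show that $Ax=1$ and $x\ge0$ force $x$ to vanish outside group $0$. $\square$

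For $i$ in group $j$ and $l\ge J$, direct substitution gives

$$z_i(l):=M(\sigma_i(u_l)-1)=\rho_l\big[\kappa_j(t_l)+(1-\delta)\lambda_j\varphi_i(t_l)\big], \tag{5}$$

where

$$\kappa_j(t)=M\langle Y_j-Y(t),Y(t)\rangle-(1-\delta)\sum_{i'\text{ in group }j}\mathbb P(E_{i'})\varphi_{i'}(t).$$

By (3), $|z_i(l)|\le3/L$, and for $j\ge J$

$$M\langle Y_j-Y(t),Y(t)\rangle=\frac{1/t_j-1/t-v(t_j,t)}{2M}. \tag{6}$$

**Lemma 2.** *We have $\kappa_0>0$. If $j\ge J$ and $t>t_j$, then $\kappa_j(t)\ge(1/t_j-1/t)/(4M)$.*

*Proof.* First, $\kappa_0(t)=(1-\delta)\lambda_0L^{-7}-(L^{-2}+1/t)/M>0$.

Now let $j\ge J$ and $\Delta=t-t_j$. The two cells of scale $h$ contribute to $\kappa_j(t)$ a positive factor of order $h^{3/2}$ times

$$L^{-7}\chi_h(r)^2-L^{-8}\Lambda(r),\qquad\text{where }\ \Delta/h-2<r\le\Delta/h-1.$$

Here $\Lambda(r)=0$ unless $h<\Delta$. By (4), the $\Lambda$-terms and the term $v/(2M)$ together have size $O(L^{-8})\min(\Delta,1)^{3/2}$.

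If $\Delta<8t_j^{-5}$, this is $O(\Delta t_j^{-5/2})$, which is less than $(1/t_j-1/t)/(4M)$ for large $J$. Otherwise the group has a scale with $\chi_h(r)=1$: take $h=1$ if $\Delta\ge4$, and take $4h\le\Delta<8h$ if not. Its $\chi$-term is at least $cL^{-7}\min(\Delta,1)^{3/2}$, which outweighs the negative terms. $\square$

**The schedule.** Put $T_l=2\lfloor e^{t_l}-e^{t_J}\rfloor$ for $l\ge J$. *Stage* $l>J$ consists of the iterations $T_{l-1}\le k<T_l$. It contains

$$N_l=\int_{t_{l-1}}^{t_l}e^t\,dt+O(1)$$

cycles. We intend $Ax^k$ to be close to $u_l$ during almost all of stage $l$. If it were equal to $u_l$, a cycle with long step $\alpha$ would lower $\log x_i$ by

$$\psi=\log\sigma-\log(1-\alpha+\alpha/\sigma),\qquad\sigma=1+z/M,\quad z=z_i(l).$$

We call $\psi$ the *nominal loss*. Taylor expansion shows that it lies between $z/2$ and $2z$, and that

$$\psi\ge\psi_0(z):=z+z^2/4-4|z|/M.$$

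For even $k\le k'$, let $\Psi_i(k,k')$ be the total nominal loss between the times $k$ and $k'$.

**Lemma 3.** *For admissible steps and even $k$, the following hold.*

*(a) If $i$ is in group $j\ge J$, $l>j$ and $T_l\le k\le T_{l+1}$, then $\Psi_i(T_j,k)\ge e^{t_l/2}$.*

*(b) If $i$ is in group $0$, $l\ge J$ and $T_l\le k\le T_{l+1}$, then $\Psi_i(0,k)\ge e^{t_l/2}-e^{t_J}$.*

*(c) If $i$ is in group $j\ge J+2$ and $k\le T_{j-2}+N_{j-1}$, then $\Psi_i(k,T_{j-1})\le-e^{t_j/2}$.*

*Proof.* In (a) and (b) we replace $\psi$ by $\psi_0$. The resulting sums are affine in $k$ within a stage, so it suffices to treat $k=T_l$.

(a) The slope of $\psi_0$ on $[-\frac12,\frac12]$ is at least $\frac12$. By (5) and Lemma 2, for $l'>j$,

$$\psi_0(z_i(l'))\ge\tfrac14\kappa_j(t_{l'})+\psi_0\big(\rho_{l'}(1-\delta)\lambda_j\varphi_i(t_{l'})\big). \tag{7}$$

The first terms are positive, and in stage $l$ alone they add up to at least $cN_lt_l^{-8}/M\ge e^{t_l/2}$. It remains to show that the second terms, weighted by $N_{l'}$, have a nonnegative sum over $j<l'\le l$.

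Write $\varphi_i(t)=f(r)$ with $r=t/h-\nu$, and let $\bar r=t_l/h-\nu$. Terms with $r\le0$ vanish, and those with $r\le1$ are nonnegative. If $h<1$, terms with $r\ge8$ vanish as well. So we may assume that $\bar r>1$, and that $\bar r\le9$ if $h<1$. The mesh in the variable $r$ is $O(1/t_j)$. For large $J$ the sum is therefore

$$he^{\nu h}\int_0^{\bar r}\big(\Gamma(r)+O(1/M)\big)e^{hr}\,dr,\qquad\Gamma=\lambda_jf+\lambda_j^2f^2/4.$$

On $[0,1]$ we have $\Gamma\ge cL^{-8}\Lambda$. On $[1,\infty)$,

$$\Gamma\ge cL^{-6}\chi_h^2\pm\lambda_jL^{-3}\chi_h\sin(2\pi L^6r)-\tfrac18\lambda_j^2L^{-6}\chi_h^2\cos(4\pi L^6r). \tag{8}$$

Integrating the last two terms by parts, we find that the integral is at least

$$cL^{-8}+cL^{-6}\int_1^{\bar r}\chi_h^2e^{hr}\,dr-O(L^{-9}e^{h\bar r}).$$

The first term dominates the error if $\bar r\le9$. Otherwise $h=1$, and the second term dominates it.

(b) Inequality (7) still holds, and so does (8) with $\chi_h$ replaced by $1$ and $r$ by $t$. The same calculation gives the lower bound

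$$cL^{-6}(e^{t_l}-e^{t_J})-O(L^{-9}e^{t_l})\ge e^{t_l/2}-e^{t_J}.$$

(c) If $t_j-L+2\le t_l<t_j$, all the functions $\varphi_{i'}$ of group $j$ vanish at $t_l$. Then $z_i(l)<0$ by (5) and (6). The second half of stage $j-1$ contributes at most $-cN_{j-1}t_j^{-8}/M\le-e^{t_j/2}$.

Suppose that stages with $t_l<t_j-L+2$ also occur in the sum. They contribute at most $e^{t_j-L+2}$. In this case the sum includes all stages with $t_j-2\le t_l\le t_j-1$. By the lower bound in (4), those contribute at most $-cL^{-21}e^{t_j}$, which more than compensates. $\square$

From now on, constants may depend on $\tau$ and $L$, but not on $J$ or the time. The symbol $o(\cdot)$ refers to $J\to\infty$, uniformly over the stages.

**The passage from one group to the next.** Fix $l>J$. All the functions $\varphi_i$ of groups $l-1$ and $l$ vanish at both $t_{l-1}$ and $t_l$. At the function $Wu_{l-1}+W'u_l$, the members of these two groups therefore have the respective ratios

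$$\sigma=W+(1+\gamma)W',\qquad\sigma'=(1-\gamma')W+W'.$$

Here, with $v=v(t_{l-1},t_l)$,

$$\gamma=\rho_l\frac{1/t_{l-1}-1/t_l-v}{2M^2},\qquad\gamma'=\rho_{l-1}\frac{1/t_{l-1}-1/t_l+v}{2M^2}.$$

By (4), $v=O(l^{-9/7})$. Hence $\gamma$ and $\gamma'$ are positive and of order $l^{-8/7}$, and

$$\epsilon:=\gamma'-\gamma+\gamma\gamma'=o(\gamma).$$

Note that $\sigma,\sigma'$ are also the ratios of the problem with the two columns $u_{l-1},u_l$ and $b=1$.

**Lemma 4.** *Run (2) with admissible steps on this two-column problem, starting at an even time from $W,W'>0$ with $W+W'=1$. Put $m=\min(W,W')$. At every step, $W+W'=1+O(|\epsilon|m)$, and $\log(W'/W)$ increases by an amount of exact order $\gamma$. Moreover, $G\ge c\gamma^2m$ and $\alpha_k\|Ap\|^2\le G/2$.*

*Proof.* For $S=W+W'$, one step gives the identity

$$S^+-1=(1-\alpha)(S-1)+\alpha\epsilon\frac{WW'}{\sigma\sigma'}.$$

While $|S-1|\le5M|\epsilon|m$, both ratios are $1+O(\gamma)$, so a step changes $m$ by a factor $1+O(\gamma)$. By induction, $|S-1|\le2|\epsilon|m$ after each unit step and $|S-1|\le5M|\epsilon|m$ after each long step.

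Since $\sigma-\sigma'=\gamma'W+\gamma W'=(1+o(1))\gamma$, the claims on $W'/W$ and the lower bound on $G$ follow. Finally, the two components of the direction satisfy $p_2=O(\gamma m)$ and $p_1+p_2=(S^+-S)/\alpha=o(\gamma m)$. Hence

$$\|Ap\|=\|(p_1+p_2)u_{l-1}+p_2(u_l-u_{l-1})\|=o(\gamma m).\qquad\square$$

Put $\eta_l=e^{-l^2}$. In stage $l$, let $R^k$ be the contribution to $Ax^k$ of all groups other than $l-1$ and $l$.

**Lemma 5.** *Let groups $l-1$ and $l$ follow (2) with admissible steps during stage $l$, with $\|R^k\|_\infty\le\eta_l$. Suppose that at time $T_{l-1}$ we have $|\log x_i|\le\eta_l^{3/4}$ on group $l-1$ and $x_i=\eta_l$ on group $l$. Let $(W,W')$ be the trajectory of Lemma 4 from $(1-\eta_l,\eta_l)$. Then:*

*(a) The variables of the two groups equal $W$ and $W'$, respectively, up to factors $1+O(\eta_l^{1/2})$.*

*(b) After the first $l^4$ steps of the stage, $\|Ax^k-u_l\|_\infty=O(\eta_l^{1/2})$.*

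*(c) At time $T_l$, we have $|\log x_i|\le\eta_{l+1}^{3/4}$ on group $l$.*

*Conclusions (a) and (b) at a given time need the bound on $R^k$ only up to that time.*

*Proof.* Within any one group $j$, the matrix $P=(\sigma_i(a_{i'}))$ is nonnegative and has unit row sums. Its diagonal entries are at least $\rho_j(1-\delta)^2\ge1-3\delta$. Thus, for a long step $\alpha$,

$$\|(I-P)(I-\alpha P)\|_\infty\le6\delta(M+2)\le\tfrac12. \tag{9}$$

Write $\eta=\eta_l$. Let $y$ and $y'$ be the vectors $(\log(x_i/W))$ and $(\log(x_i/W'))$ of the two groups, and put $E=\|y\|_\infty+\|y'\|_\infty$. Assume inductively that $E\le\eta^{1/2}$, so that terms quadratic in $E$ are $O(\eta)$.

In a cycle that begins with $W'\le W$, we have $W=1+O(m)$ and $\sigma=1+O(m)$. Linearizing (2) gives

$$y^+=(I-\alpha P)y+O(mE+\eta),\qquad y'^+=y'+O(\|y\|_\infty+mE+\eta).$$

By (9), up to errors $O(mE+\eta)$, the cycle at least halves $\|y\|_\infty$ and adds at most $C_1\|y\|_\infty$ to $\|y'\|_\infty$, for a constant $C_1\ge1$. Hence $V=2C_1\|y\|_\infty+\|y'\|_\infty$ is replaced by at most

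$$(1+O(m))V+O(\eta).$$

Once $W'>W$, the same holds with the groups exchanged. This exchange happens once and costs a constant factor. By Lemma 4, the sum of $m$ over the stage is $O(1/\gamma)=O(l^{8/7})$. Consequently

$$E\le e^{O(l^{8/7})}(\eta^{3/4}+N_l\eta)=o(\eta^{1/2}),$$

which closes the induction and proves (a).

After $O(l^2/\gamma)\le l^4$ steps, we have $W\le\eta$ and $W'=1+O(\eta)$. This gives (b). Each later cycle at least halves $\|y'\|_\infty$ up to an error $O(\eta)$. So $|\log x_i|=O(\eta)$ on group $l$ at time $T_l$, which gives (c). $\square$

**Lemma 6.** *For every admissible sequence there is a trajectory of (2) on the main problem that satisfies the hypotheses of Lemma 5 in every stage. Its starting point equals $\exp(-e^{t_J})$ on group $0$, equals $1$ on group $J$, and lies in $(0,\eta_j]$ on group $j>J$.*

*Proof.* Let $X$ be the set of arrays $w_i^k\in[0,\eta_j]$, where $i$ is in a group $j\ge J+2$ and $0\le k<T_{j-1}$. It is convex, and compact in the product topology.

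Each $w\in X$ defines a run as follows. Groups $0$ and $J$ start at the stated values and follow (2). Group $j>J$ takes the values $w_i^k$ before time $T_{j-1}$, takes the value $\eta_j$ at that time, and follows (2) afterwards.

We claim that $\|R^k\|_\infty\le\eta_l$ at each time $k$ of each stage $l$. Suppose that this holds at all earlier times. Then Lemma 5 applies at those times, with part (c) supplying the hypothesis for each new stage. By part (a) and Lemma 4, every ratio has so far satisfied

$$|\sigma_i-1|\le3/(LM), \tag{10}$$

so every factor in (2) has been in $[\frac12,2]$. By part (b), outside the first $l'^4$ steps of any stage $l'$, each ratio has been within $O(\eta_{l'}^{1/2})$ of its nominal value. For every $i$, and over any interval of earlier times, it follows that

$$-\sum\log(1-\alpha+\alpha/\sigma_i)=\Psi_i+O(l^5), \tag{11}$$

where odd endpoints are rounded to even ones.

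By (11) and Lemma 3(a,b), the variables of group $0$ and of the groups $J\le j\le l-2$ are now at most

$$\exp\big(O(l^5)-e^{t_{l-1}/2}\big)\le\eta_l^2.$$

The columns of a group add up to at most $2$. Hence $\|R^k\|_\infty\le2l\eta_l^2+2\sum_{j>l}\eta_j\le\eta_l$, which proves the claim.

Using the ratios of this run, define

$$\Phi(w)_i^k=\eta_j\prod_{k'=k}^{T_{j-1}-1}\big(1-\alpha_{k'}+\alpha_{k'}/\sigma_i^{k'}\big)^{-1}.$$

If $k\ge T_{j-2}+(j-1)^4$, each ratio in the product is $1-\gamma'+O(\eta_{j-1}^{1/2})<1$, where $\gamma'$ belongs to the pair $(j-1,j)$. So $\Phi(w)_i^k\le\eta_j$. For smaller $k$, the same bound follows from (11) and Lemma 3(c). Thus $\Phi$ maps $X$ into itself.

The series defining each $Ax^k$ converges in the supremum norm, uniformly on $X$. Induction on $k$ therefore shows that $\Phi$ is continuous. By the Schauder–Tychonoff theorem it has a fixed point. The run defined by that point is positive and obeys (2) at all times. $\square$

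Along this trajectory, Lemmas 4 and 5 give $\|Ax^k-u_l\|=o(1)$ in stage $l$. Since $\|u_l-1\|^2=1-\rho_l$, equation (3) yields, uniformly in $k$,

$$q(x^k)=\frac{1+o(1)}{2(1+L^2M^2)}. \tag{12}$$

**Forcing the steps.** Call $G-\alpha_k\|Ap\|^2$ the *slack* at time $k$. The IPG Algorithm takes a prescribed step $\alpha_k$ whenever the slack is nonnegative and the largest ratio equals

$$\bar\sigma_k=(1-\tau/\alpha_k)^{-1}.$$

Indeed, these conditions say that $\alpha_k\le\alpha_k^*$ and $\alpha_k=\tau\hat\alpha_k$.

**Lemma 7.** *There are an admissible sequence and the following two-variable TNNLS problems of full rank, with starting points, whose ratios under (2) never exceed $\bar\sigma_k$.*

*(a) One problem has a ratio equal to $\bar\sigma_k$ at every even $k$, and $\|Ap^k\|^2=O((1-\tau)^k)$.*

*(b) For each odd $d\ge1$, one problem has a ratio equal to $\bar\sigma_d$ at time $d$, and $\|Ap^k\|^2=O(\min(1,2^{d-k}))$.*

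*(c) For each $d\ge0$, one problem has nonnegative slack at all times, and slack at least $J^{-3}$ at time $d$.*

*In all cases $\|b\|$ and $q(x^0)$ are $O(1)$. In (b) and (c), $D(x^*,x^0)=O(d+1)$.*

*Proof.* If $\sigma_1=x_1+\beta x_2$, then (2) gives

$$x_1^+-1=(1-\alpha)(x_1-1)-\alpha\beta x_2/\sigma_1. \tag{13}$$

In estimates that display powers of $M$ or $\beta$, the constants below depend only on $\tau$.

(a) Let $s=(1-\tau/(M+\frac12))^{-1}$. Take the columns $(1,1)$ and $(0,1)$, and $b=(2-1/s,1/s)$. Then $\sigma_1=x_1+x_2/2$ and $\sigma_2=s(x_1+x_2)$. Start with $x_1^0=1$ and $x_2^0$ small. Define $\alpha_k=\tau\sigma_2^k/(\sigma_2^k-1)$ for even $k$, and $\alpha_k=1$ for odd $k$.

By (13) and induction, $x_2$ decreases, $x_1=1+O(Mx_2^0)$, and the steps are admissible. Each long step multiplies $x_2$ by $1-\tau$. Since each unit step erases the first term of (13), both $x_2$ and $x_1-1$ are $O((1-\tau)^{k/2})$. This proves (a) and fixes the sequence.

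(b) Let $\beta=M^{-2}$. Let $A$ be the positive definite square root of $\left(\begin{smallmatrix}1&\beta\\\beta&1\end{smallmatrix}\right)$, whose entries are positive, and let $b=(1,1)/\sqrt{1+\beta}$. Then $\sigma_1=x_1+\beta x_2$ and $\sigma_2=\beta x_1+x_2$. Start with $x_1^0=1$. While $x_2\le\beta$, equation (13) keeps $x_1=1+O(M\beta^2)$, and $x_2$ increases because $\sigma_2\le3\beta$.

Raise $x_2^0$ from zero until $x_2^{d-1}=\beta$. During this change, $\sigma_2^d$ moves continuously from $\beta$ to at least $M/4$. So we can choose $x_2^0$ with $\sigma_2^d=1/(1-\tau)=\bar\sigma_d$. The growth factors of $x_2$ are bounded, whence $|\log x_2^0|=O(d+1)$.

A unit step is the map

$$x\mapsto\big((1+\beta x_2/x_1)^{-1},\,(1+\beta x_1/x_2)^{-1}\big).$$

It sends $x^d$ into the square $B=[1-3\beta/(1-\tau),1]^2$. A long step maps $B$ to within $O(1/M)$ of $(1,1)$, with Lipschitz constant $O(M)$. The unit step maps that neighborhood back into $B$, with Lipschitz constant $O(\beta)$. So each later cycle contracts by a factor of at most $1/4$ towards the solution $(1,1)/(1+\beta)$.

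Apart from $\sigma_2^d$, the ratios are at most $1+O(\beta)$ at even times and $1+O(1/M)$ at odd times. They are therefore below $\bar\sigma_k$.

(c) Use Lemma 4 with $l=J+1$. By continuity we can choose the starting point so that $W=W'$ at time $d$. The initial value of $W'$ is then $e^{-O(d+1)}$, and the solution is $(0,1)$. The ratios are $1+o(1)$. The slack is always at least $G/2$, and at time $d$ it is at least $c\gamma^2\ge J^{-3}$. $\square$

We can now assemble the example.

**Proof of Theorem 1:**

*Proof.* Take the steps of Lemma 7 and the corresponding trajectory of Lemma 6. To give a problem a *weight* $w$ is to multiply its $A$ and $b$ by $\sqrt w$. This leaves its ratios unchanged, and multiplies $q$, $D$ and the slack by $w$.

Form the direct sum of the main problem, with weight $1$, and the problems of Lemma 7(a), (b) and (c), with the respective weights

$$e^{-2J},\qquad e^{-2J}2^{-d},\qquad e^{-J}(d+1)^{-3}.$$

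This is a TNNLS problem with linearly independent columns and a unique solution. The main problem contributes at most $e^{t_J}+2$ to $D(x^*,x^0)$, and the other contributions are summable.

We check that the combined trajectory is that of the IPG Algorithm. By (10), the ratios of the main problem are below $1+\tau/(M+1)\le\bar\sigma_k$. By Lemma 7, the largest ratio is therefore exactly $\bar\sigma_k$ at every time.

The slack is additive over the summands. In stage $l$, Lemma 5(a) shows that groups $l-1$ and $l$ reproduce the quantities $Ap$ and $G$ of Lemma 4 up to $O(\eta_l^{1/2})$. The other groups change $Ap$ by $O(\eta_l)$ and can only increase $G$. So the slack of the main problem is at least $-O(\eta_l^{1/2})$. Since $k\le2e^{t_l}$, the main problem and those of Lemma 7(a,b) have total slack at least

$$-O\big(e^{-2J}(k+1)^{-3}\big).$$

The problems of Lemma 7(c) supply at least $J^{-3}e^{-J}(k+1)^{-3}$. For large $J$ the total is positive, so the algorithm takes exactly the prescribed steps.

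The error $q(x^k)-q^*$ of the direct sum is at least that of the main problem, which is given by (12). The appended problems add only $O(e^{-J})$ to the initial error. For large $J$, the error thus never falls below $1-\theta$ times its initial value.

Finally, in the main problem,

$$\langle Ax^{T_l},\xi_11_{\Omega_*}\rangle-\frac{\rho_l\cos t_l}{2L^3M}\to0\qquad(l\to\infty).$$

Since $\rho_l$ has a positive limit and $\cos t_l$ has no limit, $Ax^k$ does not converge weakly. $\square$

## 4 Finite-Dimensional Examples

Only finitely many columns are needed to control the first $K$ iterations, and finitely many rows can then represent them exactly.

**Proof of Theorem 2:**

*Proof.* Keep $L$ and $J$ as above, and let $\bar l$ be the first index with $T_{\bar l}>K$. Retain only the groups $0,J,\dots,\bar l$. The proof of Lemma 6 applies unchanged to the stages up to $\bar l$. Append the problem of Lemma 7(a) and those of Lemma 7(b,c) with $d\le K$, with the same weights.

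The proof of Theorem 1 shows that the algorithm takes the prescribed steps up to time $K$, and retains the fraction $1-\theta$ of its error. The bounds on $\|b\|$ and $D(x^*,x^0)$ do not depend on $K$. Neither do the positive upper and lower bounds on the initial error. A common scaling of $A$ and $b$ makes that error equal to $1$.

With $J$ fixed, we have $\bar l=O(\log^7(K+2))$, and group $j\ge J$ has $O(\log j)$ members. So there are $O(K)$ variables in all.

It remains to make the number of rows finite. The mean of a bounded random vector in a finite-dimensional space is a convex combination of finitely many of its values. In each summand defined on the probability space, apply this fact to the vector of all $a_i$ and all products $a_ia_{i'}$. Use the selected points as rows, scaled by the square roots of their positive coefficients.

This preserves $A^TA$, $A^Tb$ and $\|b\|$, and hence the iterates, the solution and the full column rank. The new matrix is nonnegative and has no zero row, and the new $b$ is positive. $\square$

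## 5 Concluding Remarks

The convergence theorem of Merritt and Zhang does not extend to countably many variables, for any constant $\tau\in(0,1)$. In finite dimensions it cannot be supplemented by a rate in terms of the quantities that control the Lee–Seung iteration. The cause is the step-length rule alone, since the same direction with the unit step succeeds from the same points.

These are worst-case results. The starting points are specially chosen, the initial error is a very small fixed fraction of $\|b\|^2$, and the constants are too large for a numerical demonstration. We do not know whether the failure can occur when all the normalized columns $a_i/c_i$ are uniformly bounded. Nor do we know the largest cap on the step length under which a bound like that of Proposition 1 survives. Our example shows that the cap $M+1$ is too large.
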